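# The Exact Price of Regulating Greed Over Time in Mortal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who knows when the busy seasons come would like to experiment in the quiet ones. But when products are launched and withdrawn, the testing a product will need depends on rivals that cannot be tested yet. We determine what this costs in the model of Tracà, Rudin and Yan, where arms have known lifespans and rewards are scaled by a known multiplier. Each instance has a best logarithmic regret constant. For Gaussian rewards and seasonal multiplier levels in $[1,M]$, we find the exact worst-case factor within which one policy can match all these constants at once. The factor is determined by a first-order differential equation, exceeds $1$ for every $M>1$, and equals $(M/2)^{2/3}+O(M^{1/3})$. The lower bound holds for policies that know all lifespans and multipliers, with only two arms alive at a time. The matching policy knows nothing about future seasons. For Bernoulli rewards the factor is exactly $M$, and it has order $M^{2/3}$ if the means lie in $(1/4,3/4)$.

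## 1 Introduction

A shop sells a house-brand scarf all year, next to a designer scarf that is replaced every season. Each day one of the two goes in the window. Summer is quiet, so it is a cheap time to learn how well the house brand sells. How much should the shop learn? If the December scarf is far better than the house brand, a rough estimate will do, and further summer tests are wasted. If the two are close, a precise estimate is needed, and any missing tests must be run at the Christmas peak. The shop knows its whole calendar, yet it cannot tell in the summer which case it is in.

Tracà, Rudin and Yan (2021) model known patterns in traffic by a reward multiplier $G(t)$, and propose to regulate greed by exploring when $G(t)$ is low. Their Soft UCB mortal algorithm also handles arms with known lifespans. Its regret bound charges each arm, in each epoch, a logarithmic number of pulls at the epoch's largest multiplier. Ideally, each necessary pull would be charged once, at the lowest price available before it is needed. We ask how close to this ideal any policy can come.

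The answer is a two-thirds power of the ratio $M$ between seasonal levels, for the following informal reason. Separating two means at distance $\Delta$ takes about $\Delta^{-2}\log n$ pulls, each costing $G(t)\Delta$. Suppose the shop runs $K$ times more summer tests than the summer requires. It loses a factor $K$ if they are not needed later. It runs short if the December gap is somewhat below $\Delta/\sqrt K$, and then it pays about $M/\sqrt K$ times the summer price per test. The two losses balance at $K\approx M^{2/3}$.

This paper contributes: i. a threshold rule that achieves this order; ii. a soft rule that achieves a ratio $\rho^*(M)$, defined by a differential equation; iii. a lower bound showing that $\rho^*(M)$ is optimal for every $M>1$; iv. the exact answer for Bernoulli rewards. The main result is the pair of Theorems 5 and 7. Table 1 locates all the results.

| Section | Algorithm | Results | Proof |
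|---|---|---|---|
| 3.2 | Stocked UCB | Lemmas 1 and 2, Proposition 3: the benchmark | Appendix A |
| 3.3 | Threshold stocking | Theorem 4: ratio $3(M/2)^{2/3}$ | Appendix B |
| 3.4 | Soft stocking | Theorem 5: ratio $\rho^*(M)$; Theorem 6: its size | Appendix C |
| 4.1 | Any policy | Theorem 7: matching lower bound | Appendix D |
| 4.2, 4.3 | Any policy | Proposition 8: three arms; Theorem 9: Bernoulli rewards | Appendix E |

*Table 1: Guide to the results.*

## 2 Related Work

Lai and Robbins (1985) found the best logarithmic regret constant of each bandit instance, and a single policy attaining all of these constants. The same holds for broad classes of structured problems (Graves and Lai, 1997; Combes et al., 2017). It also holds for linear bandits whose action set is redrawn independently each round from a finite family (Hao et al., 2020). In that setting a cheap opportunity to explore always returns. In ours, seasons pass in order and an opportunity can be lost.

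Mortal bandits are due to Chakrabarti et al. (2008), and Tracà et al. (2019) use known lifespans to limit exploration. Kleinberg et al. (2010) give gap-dependent bounds for changing sets of arms. Zheng et al. (2026) give sublinear guarantees and finite-horizon lower bounds for arriving arms. These works have no multiplier. Wu et al. (2018) reduce the logarithmic coefficient by exploring at low load, and Lykouris et al. (2020) treat a hidden multiplier, both with a fixed set of arms. The closest work is Tracà et al. (2021), which combines mortality with a multiplier and proves upper bounds on regret.

Our analysis passes through an online purchasing problem. Its relatives include one-way trading (El-Yaniv et al., 2001) and economical caching (Englert et al., 2013), where prices in $[1,M]$ and bounded storage lead to a ratio of order $\sqrt M$. Our problem has unbounded storage and prices, and the statistics of testing tie each price to a demand. We borrow from El-Yaniv et al. the idea of buying just enough to survive the adversary's standing threat. The reduction from bandits uses standard tools: change of measure, a pilot-allocate-recover design as in Lattimore and Szepesvári (2017), and the KL-UCB index (Garivier and Cappé, 2011).

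## 3 Algorithms for regulating greed across seasons

### 3.1 Problem setup

The game has $E$ seasons of $n$ rounds each, and $m$ arms. Arm $j$ is alive during an interval $L_j$ of seasons, and each season has a living arm. Season $z$ has a *level* $g_z\in[1,M]$, where $M>1$. During that season $g_z\le G(t)\le\bar G$, and $G(t)=g_z$ at least once in every $P$ consecutive rounds. Thus $G$ may be constant within a season, or follow a weekly pattern with trough $g_z$. We call these data a *calendar*. The quantities $E,m,L_j,g_z,P,\bar G$ stay fixed as $n\to\infty$.

In round $t$ the player pulls a living arm $I_t$, observes an independent reward $X$ with mean $\mu_{I_t}$, and earns $G(t)X$. Means lie in an open interval $\mathcal I$, and $d$ denotes the Kullback-Leibler divergence. We consider two families.

- Gaussian rewards of known variance, with $\mathcal I=\mathbb R$. We rescale the variance to $1/2$, so that $d(y,y')=(y-y')^2$.
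- Bernoulli rewards, with $\mathcal I\subseteq(0,1)$.

An *instance* is a vector $\mu\in\mathcal I^m$ with a unique best living arm in each season. Let $\mu_z^*$ be that arm's mean in season $z$, and let $\Delta_{jz}=\mu_z^*-\mu_j$. The expected regret is
$$R_n(\mu)=\sum_{z=1}^E\ \sum_{t=(z-1)n+1}^{zn}G(t)\,\mathbb E_\mu[\Delta_{I_t z}].$$
A policy may randomize and may know $n$, $G$ and all lifespans. It is *consistent* if $R_n(\mu)=o(n^\epsilon)$ for every instance and every $\epsilon>0$.

### 3.2 Preliminary results: exploration as stock

Let $Z_j$ be the set of seasons in $L_j$ before the first one in which $j$ is best. If $j$ is never best, $Z_j=L_j$. Only these seasons matter, since a best arm can be sampled for free. For $z\in Z_j$ define a *demand* and a *price*:
$$D_{jz}=1/d(\mu_j,\mu_z^*),\qquad p_{jz}=g_z\Delta_{jz}.\tag{1}$$

A *request* is a pair $(D,p)$ of positive numbers. Given requests $(D_1,p_1),\dots,(D_k,p_k)$, *feasible stocks* are numbers $0=x_0\le x_1\le\dots\le x_k$ with $x_i\ge D_i$. Their *cost* is $\sum_i p_i(x_i-x_{i-1})$. Put $\bar D_0=0$, $\bar D_i=\max_{l\le i}D_l$ and $\underline p_i=\min_{l\le i}p_l$. The least cost is
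$$\mathrm{OPT}=\sum_i\underline p_i(\bar D_i-\bar D_{i-1}).\tag{2}$$
Indeed, summation by parts shows that $\sum_i\underline p_i(y_i-y_{i-1})$, with $y_0=0$, is nondecreasing in each of $y_1,\dots,y_k$. So every feasible cost is at least (2). Buying each increment of $\bar D$ at the cheapest request up to that time attains (2). The same monotonicity gives
$$\sum_i\underline p_i(y_i-y_{i-1})\le\mathrm{OPT}\quad\text{whenever } y_i\le\bar D_i\text{ for all } i.\tag{3}$$

Let $C(\mu)$ be the sum over arms of OPT for the requests (1). It is continuous at every instance, because the sets $Z_j$ are locally constant. The first lemma shows that every consistent policy must buy feasible stocks, without foreseeing unborn arms.

**Lemma 1.** *Fix a consistent policy and a finite set $\mathcal S$ of instances. Suppose that, along some sequence of $n$, $\limsup R_n(\mu)/\log n\le c(\mu)<\infty$ for all $\mu\in\mathcal S$. Then each $\mu\in\mathcal S$ has feasible stocks $(x_{jz}(\mu))_{z\in Z_j}$ for all arms, of total cost at most $c(\mu)$. These satisfy $x_{jz}(\mu)=x_{jz}(\mu')$ whenever $\mu$ and $\mu'$ agree on all arms born in seasons $1,\dots,z$.*

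For the converse, a *stocking rule* chooses feasible stocks online, so that $x_i$ depends only on the first $i$ requests. Algorithm 1 turns measurable rules into a policy. In it, $T_j$ and $\hat X_j$ are the current pull count and average unscaled reward of arm $j$.

> **Algorithm 1: Stocked UCB**
>
> **Input:** $n$ and a stocking rule for each arm. Set $N=\lceil\log^2n\rceil$.
>
> In each season $z$, for as long as it lasts:
>
> 1. Pull each newborn arm $\lceil\sqrt{\log n}\rceil$ times and freeze its average $\tilde\mu_j$. The *leader* is the living arm with the largest $\tilde\mu_j$. If it is not unique, or some $\tilde\mu_j\notin\mathcal I$, omit Stage 2 from now on.
> 2. Give the leader the target $N$. For each living arm that has never led, pass the request (1), computed from $\tilde\mu$, to its rule. If the rule returns $x_{jz}$, set the target $\min\{N,\lceil x_{jz}\log n\rceil\}$. Until all counts reach their targets, pull an arm below target when $G(t)=g_z$, and the leader otherwise.
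> 3. Pull the living arm with the largest index $U_j=\max\{y\ge\hat X_j:T_j\,d(\hat X_j,y)\le\log n\}$.

**Lemma 2.** *Let $c(\mu)$ be the total cost of the rules on the requests of $\mu$. Algorithm 1 is consistent, and*
$$\limsup_{n\to\infty}\frac{R_n(\mu)}{\log n}\le\lim_{\epsilon\downarrow0}\ \sup_{\|\mu'-\mu\|_\infty\le\epsilon}c(\mu').$$

**Proposition 3.** *Every consistent policy has $\liminf R_n(\mu)/\log n\ge C(\mu)$. For each instance $\mu$, some consistent policy has $R_n(\mu)/\log n\to C(\mu)$.*

This is a routine adaptation of the Lai-Robbins theory, included to justify the benchmark. Our question is how well one policy can do on all instances. A policy has **ratio $\rho$** on a calendar if
$$\limsup_{n\to\infty}R_n(\mu)/\log n\le\rho\,C(\mu)\quad\text{for every instance }\mu.$$
Such a policy is automatically consistent. By Lemma 2 and the continuity of $C$, a rule that always costs at most $\rho\cdot\mathrm{OPT}$ gives a policy with ratio $\rho$. For Gaussian rewards $p_{jz}\sqrt{D_{jz}}=g_z$, so the rule need only handle requests with
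$$1\le p\sqrt D\le M.\tag{4}$$

### 3.3 Stocking with a threshold

> **Algorithm 2: Threshold stocking**
>
> **Input:** a threshold $\zeta\ge0$. On request $(D_i,p_i)$, return $x_i=\max\{x_{i-1},D_i,\zeta^2/p_i^2\}$.

For Gaussian rewards, this rule multiplies the present demand by $(\zeta/g_z)^2$ whenever the level is below $\zeta$.

**Theorem 4 (Ratio of threshold stocking).** *On every calendar, Algorithms 1 and 2 together have:*

*(a) ratio $M$ if $\zeta=0$, for both reward families;*

*(b) ratio $3(M/2)^{2/3}$ if $\zeta=(M/2)^{1/3}$, for Gaussian rewards.*

#### 3.3.1 Comparison with exploring just in time

With $\zeta=0$, greed is regulated within each season, but nothing is bought for later seasons. The factor $M$ is tight for this rule. Let $u_i=(1+\delta)^i$, and alternate the requests $(u_i^2,1/u_i)$ and $(u_{i+1}^2,M/u_{i+1})$ for $i=0,1,\dots$. Every purchase after the first is made at $M/(1+\delta)$ times the preceding price. So the gain in part (b) comes from making extra pulls, of order $\log n$, before they are known to be needed. By comparison, the term $\log(1+t/G(t))$ in the Soft UCB bonus of Tracà et al. (2021) differs from $\log t$ by only $O(1)$.

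### 3.4 The soft stocking algorithm

For $1\le\rho\le M$ and $0<\theta\le1$, let
$$H(\tau)=\rho\left(\frac{\tau}{\theta^2}+\frac1\tau\right),\qquad\theta\le\tau\le1.$$
Call $(\rho,\theta)$ *admissible* if two conditions hold.

- **(A1)** $H(1)\le2M\sqrt\rho$.
- **(A2)** The following problem has a $C^1$ solution on $[\theta,1]$ with $2Mf\le H$:
$$2\left(M-\frac{f(\tau)}{\tau}\right)f'(\tau)=H'(\tau),\qquad f(\theta)=1.\tag{5}$$

For $\theta=1$, (A2) means only $2M\le H(1)$, so $(M,1)$ is admissible. Define
$$\rho^*(M)=\inf\{\rho:(\rho,\theta)\text{ is admissible for some }\theta\}.$$
Given an admissible pair, set $F=f$ on $[\theta,1)$ and $F(1)=H(1)/(2M)$.

> **Algorithm 3: Soft stocking**
>
> **Input:** an admissible pair $(\rho,\theta)$. **Initialization:** $a=0$, $\tau=1$.
>
> On request $(D,p)$, with $u=\sqrt D$ and $q=1/p$:
>
> 1. If $q\le a$, set $\tau\leftarrow\max\{\tau,q/a\}$. Otherwise set $\tau\leftarrow1$ and $a\leftarrow q$.
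> 2. If $u>aF(\tau)$, set $a\leftarrow u$ and $\tau\leftarrow\theta$.
> 3. Return the stock $(aF(\tau))^2$.

Here $a^2$ is a quantity known to be needed, and $F(\tau)^2$ is a safety margin that grows as better prices appear. After a shortage, the rule buys exactly what is missing and starts rebuilding the margin.

**Theorem 5 (Ratio of soft stocking).** *If $(\rho,\theta)$ is admissible, Algorithm 3 costs at most $\rho\cdot\mathrm{OPT}$ on all request sequences satisfying (4). Hence, for Gaussian rewards and any $\rho>\rho^*(M)$, Algorithms 1 and 3 give ratio $\rho$ on every calendar.*

This policy uses $n$, $M$ and the present season only. The next theorem gives the size of its ratio.

**Theorem 6 (Size of $\rho^*$).** *Let $1\le\rho\le M$.*

*(a) If $(\rho,\theta)$ is admissible, then $M\le\rho(\sqrt\rho+\sqrt{\rho-1})$.*

*(b) Let $\theta=(2M/\sqrt\rho-1)^{-1/2}$. Then $(\rho,\theta)$ is admissible if*
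$$\rho>M\theta\quad\text{and}\quad\frac{2\rho+1}{\theta}>2M+\frac{2\rho(1+\theta)}{(1+\theta^2)^2}.\tag{6}$$

*Consequently $\rho^*(M)>1$ and $\rho^*(M)\ge(M/2)^{2/3}$ for all $M>1$. For all large $M$, also $\rho^*(M)\le(M/2)^{2/3}+(M/2)^{1/3}$.*

## 4 Lower bounds

### 4.1 The step calendar

In the *step calendar* with $E$ seasons, $G(t)=1$ in odd seasons and $G(t)=M$ in even seasons. Arm $0$ is always alive, and arm $z\ge1$ lives only in season $z$. The multiplier has the shape of the Step Greed of Tracà et al. (2021).

**Theorem 7 (Matching lower bound).** *Let rewards be Gaussian and let $\rho_0<\rho^*(M)$. For some $E$, no policy has ratio $\rho_0$ on the step calendar with $E$ seasons.*

Together with Theorem 5, this identifies $\rho^*(M)$ as the exact worst-case ratio. It also shows that knowing future multipliers and lifespans does not improve that ratio. The reason is that a very strong newborn arm makes exploration in its season both costly and unnecessary. The unknown means can therefore cancel any season of a published calendar.

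### 4.2 Lower bound for a simple scenario

Three arms already force the two-thirds power.

**Proposition 8.** *For Gaussian rewards, a policy with ratio $\rho$ on the two-season step calendar has $\rho\ge(4M^2/27)^{1/3}$.*

For large $M$, this is about $84\%$ of $\rho^*(M)$.

### 4.3 Bernoulli rewards

The theorems of Tracà et al. (2021) assume bounded rewards, and their experiments include Bernoulli arms.

**Theorem 9.** *For Bernoulli rewards, the infimum of the ratios attainable on every calendar is:*

*(a) exactly $M$ if $\mathcal I=(0,1)$;*

*(b) between $(M/3)^{2/3}$ and $\rho^*(2M/\sqrt3)$ if $\mathcal I=(1/4,3/4)$.*

*Both lower bounds hold on the two-season step calendar.*

Part (a) comes from means near $1$. There the demand can grow by a large factor while the gap hardly changes, so a shortage costs the full factor $M$.

## 5 Numerical values and discussion

The Step Greed and Christmas Greed of Tracà et al. (2021) take values in $[1,40]$ and $[1,1000]$. Table 2 evaluates our Gaussian bounds for these ranges.

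| $M$ | Just in time | Threshold stocking | Optimal ratio $\rho^*(M)$ |
|---|---|---|---|
| 40 | 40 | at most 22.2 | in $(7.5,\,10]$ |
| 1000 | 1000 | at most 189 | in $(63,\,69]$ |

*Table 2: Ratios from Theorems 4 and 6.*

The results are asymptotic in $n$ for a fixed calendar. The value $\rho^*(M)$ is a worst case over calendars, and foresight can still help on a particular one. The proof of Theorem 7 uses compactness, so it does not bound the number of seasons needed to approach $\rho^*(M)$.

## 6 Conclusions

A known calendar tells the player when exploration is cheap, but unborn arms decide how much of it will be needed. For Gaussian rewards, regret guarantees can be brought arbitrarily close to a factor $\rho^*(M)\sim(M/2)^{2/3}$ of the best constant on every instance, and in general no closer. For unrestricted Bernoulli rewards, no policy improves on the worst-case ratio of exploring just in time.

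## Appendix A. The reduction to stocking

We use three standard facts (see Lattimore and Szepesvári, 2020, Chapters 10, 14 and 15). Let $\hat X_{j,\ell}$ be the average of the first $\ell$ rewards of arm $j$, and let $T_j(t)$ be its pull count after round $t$.

- We have $d(y,y')=\int_y^{y'}(v-y)/\sigma^2(v)\,dv$, where $\sigma^2(v)$ is $1/2$ or $v(1-v)$. Hence $d(y,y')\ge(y-y')^2$, and $d(y,y'')\ge d(y,y')+d(y',y'')$ for $y\le y'\le y''$.
- For $y\le\mu_j$, $\mathbb P(\hat X_{j,\ell}\le y)\le e^{-\ell d(y,\mu_j)}$. The analogous bound holds for the upper tail.
- If $\mu$ and $\mu'$ differ only in arm $j$, and the event $A$ depends on the first $t$ rounds, then
$$\mathbb P_\mu(A)+\mathbb P_{\mu'}(A^c)\ge\tfrac12\exp\big(-\mathbb E_\mu[T_j(t)]\,d(\mu_j,\mu_j')\big).\tag{7}$$

### Proof of Lemma 1

**First step: Demands must be met.** Fix $z\in Z_j$. Obtain an instance $\mu'$ by raising $\mu_j$ to a value $y\in\mathcal I$ above $\mu_z^*$ and different from the other means. Let $A$ be the event that $j$ is pulled in more than half of season $z$. Then
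$$R_n(\mu)\ge\tfrac n2\Delta_{jz}\mathbb P_\mu(A),\qquad R_n(\mu')\ge\tfrac n2(y-\mu_z^*)\mathbb P_{\mu'}(A^c).$$
By consistency, the left side of (7) is at most $n^{-1+o(1)}$. Taking logarithms and then letting $y\downarrow\mu_z^*$ gives $\liminf\mathbb E_\mu[T_j(zn)]/\log n\ge D_{jz}$.

**Second step: Passing to a limit.** Since $G(t)\ge g_z$ in season $z$,
$$R_n(\mu)\ge\sum_j\sum_{z\in Z_j}p_{jz}\,\mathbb E_\mu[T_j(zn)-T_j((z-1)n)].$$
Each $Z_j$ is an initial segment of $L_j$, and its prices are positive. So the finitely many quantities $\mathbb E_\mu[T_j(zn)]/\log n$, for $\mu\in\mathcal S$ and $z\in Z_j$, are bounded along the given sequence. Let $x_{jz}(\mu)$ be their limits along a common subsequence. These are feasible and cost at most $c(\mu)$. If two instances agree on the arms born by season $z$, the first $zn$ rounds have the same law, so the limits agree. ∎

### Proof of Lemma 2

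Fix $\mu$. Take $\epsilon>0$ below a quarter of every positive gap, and small enough that all $\mu_j\pm\epsilon$ lie in $\mathcal I$. Stages 1 and 2 last $O(\log^2n)$ rounds, so they are completed in each season when $n$ is large.

**First step: Two good events.** Let $\mathcal E$ be the event that $|\hat X_{j,\ell}-\mu_j|\le\epsilon$ for all $j$ and all $\ell\ge\sqrt{\log n}$. A union bound gives $\mathbb P(\mathcal E^c)=O(e^{-\epsilon^2\sqrt{\log n}})$.

Let $U_{j,\ell}$ be the index after $\ell$ pulls. Let $\mathcal F$ be the event that $U_{j,\ell}>\mu_j-\epsilon$ for all $j$ and $\ell$. If this fails at $(j,\ell)$, then $\hat X_{j,\ell}\le y_\ell$, where $y_\ell$ is the largest $y\le\mu_j-\epsilon$ with $\ell\,d(y,\mu_j-\epsilon)\ge\log n$. (If there is no such $y$, failure is impossible.) This has probability at most $e^{-\ell d(y_\ell,\mu_j)}\le n^{-1}e^{-\ell\epsilon^2}$. Thus $\mathbb P(\mathcal F^c)=O(1/n)$, and $\mathcal F^c$ contributes $O(1)$ to $R_n(\mu)$.

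**Second step: Consistency.** On $\mathcal F$, suppose a suboptimal arm $j$ with count $\ell$ is pulled in Stage 3 of season $z$. Its index exceeds $\mu_z^*-\epsilon$, so
$$\hat X_{j,\ell}>\mu_j+\epsilon\qquad\text{or}\qquad\ell\le\frac{\log n}{d(\mu_j+\epsilon,\mu_z^*-\epsilon)}.\tag{8}$$
The number $W$ of pairs $(j,\ell)$ of the first kind has $\mathbb EW=O(1)$. On $\mathcal F$, the number of suboptimal pulls is therefore at most $O(\log^2n)+W$. This proves consistency. It also shows that $\mathcal F\cap\mathcal E^c$ contributes $O(1)$ to $R_n(\mu)$.

**Third step: The leading term.** On $\mathcal E\cap\mathcal F$, the vector $\tilde\mu$ is an instance within $\epsilon$ of $\mu$, with the same best arms. By continuity, there is a deterministic $\delta$, tending to $0$ with $\epsilon$, such that for $z\in Z_j$,
$$\frac1{d(\mu_j+\epsilon,\mu_z^*-\epsilon)}\le D_{jz}(\tilde\mu)+\delta,\qquad p_{jz}(\mu)\le(1+\delta)p_{jz}(\tilde\mu).$$

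Stage 1 costs $O(\sqrt{\log n})$. In Stage 2 the leader costs nothing. An arm with $z\in Z_j$ is pulled at most $(x_{jz}-x_{j,z-1})\log n+1$ times, at price $p_{jz}(\mu)$, where its stock before birth is $0$. So Stage 2 costs at most $(1+\delta)c(\tilde\mu)\log n+O(1)$ in total.

In Stage 3 only the second case of (8) can occur. For large $n$ it excludes former leaders, which have at least $N$ pulls. Any other suboptimal arm starts the stage with at least $D_{jz}(\tilde\mu)\log n$ pulls, so it receives at most $\delta\log n+1$ more. Add these bounds, divide by $\log n$, and let $n\to\infty$ and then $\epsilon\to0$. ∎

### Proof of Proposition 3

If the lower limit is finite, apply Lemma 1 with $\mathcal S=\{\mu\}$ along a sequence attaining it. This gives the lower bound.

For attainment, take optimal stocks $x_{j,i}^\circ$ for the requests of arm $j$ at $\mu$. Extend them as a constant after the last request, or as zero if there is none. The rule $x_i=\max\{x_{j,i}^\circ,\bar D_i\}$ is feasible on all sequences. The total cost of these rules is continuous at $\mu$ and equals $C(\mu)$ there. Apply Lemma 2. ∎

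## Appendix B. Ratio of threshold stocking

**Theorem 4(a).** The rule buys in season $z$ only if $D_{jz}$ exceeds all earlier demands of arm $j$. Since $d(\mu_j,\cdot)$ increases above $\mu_j$, the gap $\Delta_{jz}$ is then the smallest so far. Hence $p_{jz}$ is at most $M$ times every earlier price. Comparison with (2) bounds the cost by $M\cdot\mathrm{OPT}$.

**Theorem 4(b).** Let $r_0=0$ and $r_i=1/\underline p_i$. Then $x_i=\max\{\bar D_i,\zeta^2r_i^2\}$, and (4) gives $r_i^2\le\bar D_i$. Split each purchase into two parts.

The first part raises the stock to $\max\{x_{i-1},\zeta^2r_i^2\}$. It has size at most $\zeta^2(r_i^2-r_{i-1}^2)$ and occurs only if $p_i=\underline p_i$. By (3), these parts cost at most $\zeta^2\,\mathrm{OPT}$.

The remaining part has size at most $\bar D_i-\bar D_{i-1}$ and occurs only if $\sqrt{D_i}>\zeta r_i$. Then $p_i\le M/\sqrt{D_i}\le M\underline p_i/\zeta$, so these parts cost at most $(M/\zeta)\,\mathrm{OPT}$. Finally, $\zeta^2+M/\zeta=3(M/2)^{2/3}$. ∎

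## Appendix C. Ratio of soft stocking

We first record some properties of (5). Under (A1), $\rho/\theta^2\le2M\sqrt\rho-\rho<M^2$. Since $H(\tau)/\tau\le2\rho/\theta^2$,
$$\frac{H(\tau)}{2M}<M\tau\quad\text{on }[\theta,1].\tag{9}$$
Equation (5) is regular in the region $f<M\tau$, and its solutions there are nondecreasing because $H'\ge0$. Define
$$b=H-2Mf,\qquad\text{so that}\qquad b'=-(f^2)'/\tau.\tag{10}$$
By (9), the set $\{1\le f\le H/(2M)\}$ is a compact subset of the regular region. The continuation theorem for differential equations gives the following.

**Fact 10.** *Suppose (A1) holds and $H(\theta)\ge2M$, but (A2) fails. Then for some $\tau_1\in(\theta,1]$, (5) has a solution on $[\theta,\tau_1]$ with $1\le f<M\tau$ and $b(\tau_1)<0$.*

### Proof of Theorem 5

**First step: Properties of $F$.** The function $F$ is nondecreasing, with $2MF\le H$ and $F(1)\le\sqrt\rho$. Also $F(\theta)=1$; if $\theta=1$, this follows from $2M\le H(1)=2\rho\le2M$. So Algorithm 3 returns feasible stocks. For $\theta\le\tau\le\tau'\le1$,
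$$2M\big(F(\tau')-F(\tau)\big)-\frac{F(\tau')^2-F(\tau)^2}{\tau'}\ge H(\tau')-H(\tau).\tag{11}$$
For $f$ in place of $F$, integrate $H'(y)=2Mf'(y)-(f^2)'(y)/y$ and use $y\le\tau'$. The jump of $F$ at $1$ adds $(F(1)-f(1))(2M-F(1)-f(1))\ge0$ to the left side.

**Second step: Two invariants.** Let $s=aF(\tau)$, and let $r$ be the reciprocal of the lowest price so far. Line 1 ensures $r\le a$. Start a counter $\Lambda$ at $0$, and add $(a'^2-a^2)/r$ whenever $a$ increases to $a'$. By (4) we have $q\le u$, so $a^2$ never exceeds the largest demand so far. Hence (3) gives $\Lambda\le\mathrm{OPT}$.

Put $V=\rho\Lambda-\text{cost}+2Ms$. We show that after every request,
$$\text{(I)}\quad V\ge aH(\tau),\qquad\qquad\text{(II)}\quad V+\frac{\rho(v^2-a^2)}{r}\ge H(\theta)v\quad\text{for all }v\ge a.$$
Since $aH(\tau)\ge2Ms$, (I) gives $\text{cost}\le\rho\Lambda$, which proves the theorem.

Note that (I) implies (II) whenever $r\le a\tau$, because
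$$aH(\tau)+\frac{\rho(v^2-a^2)}{a\tau}=\rho\left(\frac{a\tau}{\theta^2}+\frac{v^2}{a\tau}\right)\ge\frac{2\rho v}{\theta}=H(\theta)v.\tag{12}$$

**Third step: Line 1 when $q\le a$.** If $\tau$ rises to $\tau'=q/a$, the price is $1/(a\tau')$. By (11), $V$ rises by at least $a(H(\tau')-H(\tau))\ge0$. So (I) persists and $V$ does not fall. If $r$ is unchanged, (II) persists too. Otherwise $r=q\le a\tau$ after the update, and (12) applies.

**Fourth step: Line 1 when $q>a$.** First raise $\tau$ to $1$. The price is below $1/a$, so (11) preserves (I). At the first request this move is void, and (I) holds with both sides zero.

With $\tau=1$, (I) says exactly that $\text{cost}\le\rho\Lambda$. Now $r=q$. Raising $a$ to $q$ adds $(q^2-a^2)/q$ to $\Lambda$, and adds $F(1)^2\le\rho$ times as much to the cost. So (I) persists. Then $r=a\tau$, and (12) gives (II).

**Fifth step: Line 2.** Suppose $u>s$, and recall $s\ge a$. By (4), the purchase costs at most $M(u^2-s^2)/u\le2M(u-s)$. Therefore
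$$V_{\rm new}\ge V+\rho(u^2-a^2)/r.$$
The old (II) at $v=u$ gives $V_{\rm new}\ge uH(\theta)$, which is the new (I). The old (II) at $v\ge u$ gives the new (II). ∎

### Proof of Theorem 6

**First step: Part (a).** At $\tau=\theta$, (A2) gives $1/\theta\ge M/\rho$. Then (A1) gives $\rho+M^2/\rho\le2M\sqrt\rho$. Solving this quadratic inequality in $M$ proves (a). By continuity the inequality in (a) also holds at $\rho^*(M)$, which yields both lower bounds.

**Second step: Part (b).** Here (A1) holds with equality. With $\kappa=\rho/(1+\theta^2)^2$, the function $h=H/(2M)$ equals $\sqrt\kappa\,(\tau+\theta^2/\tau)$. Thus $h(\theta)^2=4\kappa\theta^2$ and $(h^2)'/\tau\le2\kappa$.

By (6), $b(\theta)=2\rho/\theta-2M>0$. If (A2) fails, Fact 10 shows that $b$ has a first zero $\tau$, and $f\le h$ on $[\theta,\tau]$. Using (10) and integrating by parts twice,
$$\begin{aligned}
b(\theta)&=\frac{f(\tau)^2}{\tau}-\frac1\theta+\int_\theta^\tau\frac{f(y)^2}{y^2}\,dy\ \le\ \frac{h(\tau)^2}{\tau}-\frac1\theta+\int_\theta^\tau\frac{h(y)^2}{y^2}\,dy\\
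&=\frac{h(\theta)^2-1}{\theta}+\int_\theta^\tau\frac{(h^2)'(y)}{y}\,dy\ \le\ 2\kappa(1+\theta)-\frac1\theta.
\end{aligned}$$
This contradicts (6).

**Third step: Large $M$.** Write $M=2\lambda^3$ and take $\rho=\lambda^2+\lambda$. Then $\theta\sim1/(2\lambda)$ and $2\rho/\theta=2M+3\lambda^2+O(\lambda)$. The right side of the second inequality in (6) is $2M+2\lambda^2+O(\lambda)$. So (6) holds for large $\lambda$. ∎

## Appendix D. Proof of the matching lower bound

A *cheap request of size $u$* is $(u^2,1/u)$, and an *expensive request of size $u$* is $(u^2,M/u)$. Let $\Omega$ be the set of nonempty finite sequences of such requests.

**Lemma 11.** *Let $1\le\rho<M$. If some stocking rule, measurable or not, costs at most $\rho\cdot\mathrm{OPT}$ on all of $\Omega$, then $(\rho,\theta)$ is admissible for some $\theta$.*

At the end of a sequence $\omega\in\Omega$, let $w^2$ be the largest demand, $1/r$ the lowest price, and $s^2\ge w^2$ the stock. Let $S=\rho\,\mathrm{OPT}-\text{cost}\ge0$ and $V=S+2Ms$. Define
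$$\beta=\inf_{\omega\in\Omega}V/w\ge2M,\qquad\theta=2\rho/\beta<1.$$
With this choice, $H(\theta)=\beta$.

**First step: The threat of expensive requests.** Fix $\omega$ and $v\ge w$. Append expensive requests of sizes $u_i=w+i(v-w)/K$, for $i=1,\dots,K$. By (2), OPT grows by at most $(v^2-w^2)/r$. So the extra amount $Q$ paid by the rule is at most $S+\rho(v^2-w^2)/r$, a bound independent of $K$.

Let $s_i^2$ be the successive stocks, with $s_0=s$ and $u_0=w$, and put $\eta=(v-w)/(Kw)$. Since $s_i\ge s_{i-1}\ge u_{i-1}\ge u_i/(1+\eta)$,
$$Q=\sum_i\frac{M(s_i^2-s_{i-1}^2)}{u_i}\ge\frac{2M(s_K-s)}{1+\eta}.$$
The final value of $V$ is thus at most $V+\rho(v^2-w^2)/r+\eta Q$. It is at least $\beta v$ by the definition of $\beta$. Letting $K\to\infty$ gives
$$V+\rho(v^2-w^2)/r\ge\beta v.$$
Choosing $v=w\tau/\theta$, we conclude that for every $\omega$ and every $\tau\in[\theta,1]$,
$$r\ge\tau w\quad\Longrightarrow\quad V\ge wH(\tau).\tag{13}$$

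**Second step: Condition (A1).** After a single cheap request of size $1$, we have $w=r=1$ and $S=\rho-s^2\ge0$. By (13), $H(1)\le\rho-s^2+2Ms$. The right side increases in $s$ on $[0,\sqrt\rho]$, so it is at most $2M\sqrt\rho$.

**Third step: Slowly falling prices.** Suppose (A2) fails, and take $f$, $b$ and $\tau_1$ from Fact 10. Fix a small $\eta>0$, and choose $\omega$ with $V\le(\beta+\eta)w$. Measure sizes, $r$, $s$ and $S$ in units of $w$, so that $w=1$. Denote the values at the end of $\omega$ by $s_0$ and $S_0$.

Append cheap requests whose sizes form an increasing grid from $\theta$ to $\tau_1$. Make the grid so fine that $H$ changes by at most $\eta$ between neighbors. The new demands are at most $1$, so $w$ and OPT do not change. Let $s(\tau)$ and $S(\tau)$ be the values after the last appended request of size at most $\tau$. By (13),
$$S(\tau)+2Ms(\tau)\ge b(\tau)+2Mf(\tau)-\eta\quad\text{on }[\theta,\tau_1].\tag{14}$$

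**Fourth step: Comparison with $f$.** Define
$$e=s^2-f^2,\qquad Y=b-S-\frac e\tau,\qquad\gamma=\frac Mf-\frac1\tau.$$
The function $\gamma$ is continuous, positive and independent of $\eta$. At a grid point $\tau$, $S$ falls by the jump in $s^2$ divided by $\tau$, so $Y$ is continuous. Between grid points, (10) gives $Y'=e/\tau^2$.

Since $2(s-f)\le e/f$, inequality (14) gives $Y-\eta\le\gamma e$. Therefore
$$e\ge\frac{Y-\eta}{\gamma},\qquad(Y-\eta)'\ge\frac{Y-\eta}{\gamma\tau^2},\tag{15}$$
the latter between grid points.

The purchase at $\theta$ also leaves $Y$ unchanged. Using $S_0\le\beta+\eta-2Ms_0$,
$$Y(\theta)=\beta-2M-S_0-\frac{s_0^2-1}{\theta}\ge(s_0-1)\left(2M-\frac{s_0+1}{\theta}\right)-\eta.$$
For small $\eta$, (9) gives $1\le s_0\le(\beta+\eta)/(2M)\le M\theta$. Hence $Y(\theta)\ge-\eta$.

**Fifth step: The contradiction.** Integrating (15),
$$Y(\tau_1)-\eta\ge-2\eta\exp\left(\int_\theta^{\tau_1}\frac{d\tau}{\gamma(\tau)\tau^2}\right).$$
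So $Y(\tau_1)\ge-O(\eta)$, and by (15) also $e(\tau_1)\ge-O(\eta)$. Since $S\ge0$,
$$b(\tau_1)=S(\tau_1)+Y(\tau_1)+e(\tau_1)/\tau_1\ge-O(\eta).$$
Letting $\eta\to0$ contradicts $b(\tau_1)<0$. ∎

### Proof of Theorem 7

Suppose every step calendar has a policy with ratio $\rho_0$. Then $\rho_0\ge1$ by Proposition 3. Fix $\rho$ with $\rho_0<\rho<\rho^*(M)\le M$. We construct a rule costing at most $\rho\cdot\mathrm{OPT}$ on $\Omega$, which contradicts Lemma 11 and the definition of $\rho^*(M)$.

**First step: Reduction to finitely many sequences.** Such a rule is a choice of a final stock $x(\omega)$ for each $\omega\in\Omega$, lying in the compact interval $[0,\rho\,\mathrm{OPT}(\omega)/\underline p(\omega)]$. Each feasibility or cost constraint is closed and involves finitely many coordinates. By Tychonoff's theorem, it suffices to satisfy the constraints on every finite set $\Omega_0\subset\Omega$ closed under nonempty prefixes.

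**Second step: Encoding sequences as instances.** Let $k$ be the greatest length in $\Omega_0$, and use the step calendar with $2k$ seasons. Choose $B$ above every price in $\Omega_0$, with $B^{-2}$ below every demand. For $\omega\in\Omega_0$, define $\mu^\omega$ as follows.

- Arm $0$ has mean $0$.
- If request $i$ has size $u$, give mean $1/u$ to arm $2i-1$ when it is cheap, and to arm $2i$ when it is expensive.
- Every other arm $z$ has mean $B+z$. Call its season a *filler*.

Only arm $0$ is ever suboptimal. Its requests are those of $\omega$, interleaved with fillers. If season $1$ is a filler, meeting its demand costs $1/(B+1)$ and covers all fillers. Otherwise the first demand of $\omega$ covers them. Hence $C(\mu^\omega)\le\mathrm{OPT}(\omega)+1/B$.

**Third step: Extracting the rule.** Apply Lemma 1 to these instances. Set $x(\omega)=x_{0z}(\mu^\omega)$, where $z$ is the season encoding the last request of $\omega$. A prefix and its extension give the same means through the season of the prefix's last request. So the values of $x$ on the prefixes of $\omega$ are stocks of the single instance $\mu^\omega$, and they are feasible.

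This rule postpones purchases made in fillers to the next request of $\omega$, where the price is lower, and drops those made after the last request. Its cost on $\omega$ is therefore at most $\rho_0(\mathrm{OPT}(\omega)+1/B)$. For large $B$, this is at most $\rho\,\mathrm{OPT}(\omega)$ throughout $\Omega_0$. ∎

## Appendix E. Two seasons and Bernoulli rewards

**First step: A common inequality.** Suppose a policy has ratio $\rho$ on the two-season step calendar, so $\rho\ge1$. Fix $\mu_0<\mu_1$, and let $(D_1,p_1)$ be the first request of arm $0$. For $K>1$, consider two values of $\mu_2$.

- If $\mu_2>\mu_1$, then $C=p_1D_1$.
- If $\mu_2\in(\mu_0,\mu_1)$ gives the request $(KD_1,p_2)$, then $C\le p_1KD_1$.

By Lemma 1, the two instances share a first stock $x$. The first gives $x\le\rho D_1$, and the second gives $p_2(KD_1-x)\le\rho p_1KD_1$. Thus
$$\rho K\ge(K-\rho)\,p_2/p_1.\tag{16}$$

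**Second step: Proposition 8.** For Gaussian rewards, $p_2/p_1=M/\sqrt K$. Taking $K=3\rho$ in (16) gives $27\rho^3\ge4M^2$.

**Third step: Theorem 9(a).** Take $\mu_0=1/2$. The function $d(1/2,\cdot)$ increases continuously from $0$ to $\infty$ on $[1/2,1)$. For fixed $K$, letting $\mu_1\to1$ therefore forces the second value of $\mu_2$ to tend to $1$, so $p_2/p_1\to M$. Letting $K\to\infty$ in (16) gives $\rho\ge M$. Theorem 4(a) is the matching upper bound.

**Fourth step: Theorem 9(b).** On $(1/4,3/4)$, the integral formula for $d$ gives
$$2(y-y')^2\le d(y,y')\le\tfrac83(y-y')^2.$$
Hence $p_2/p_1\ge M\sqrt{3/(4K)}$, and $K=3\rho$ in (16) gives $\rho^3\ge M^2/9$. For the upper bound, multiply all prices by $\sqrt{8/3}$, which changes no ratio. The requests then satisfy (4) with $2M/\sqrt3$ in place of $M$. Apply Theorem 5 and Lemma 2. ∎

## Appendix F. Notation summary

- $n,E,m$: rounds per season, number of seasons, number of arms.
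- $G(t),g_z,M$: multiplier, level of season $z$, upper bound on the levels.
- $D,p,x$: demand, price, stock. Demands and stocks count pulls in units of $\log n$.
- $\mathrm{OPT},C(\mu)$: least cost of a request sequence, and its sum over arms.
- $H,f,F,\theta$: the functions and parameter of Section 3.4.
- $\rho^*(M)$: optimal worst-case ratio for Gaussian rewards.
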